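\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\veps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CT}{\mathcal T}
\newcommand{\CJ}{\mathcal J}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{remark}
\newtheorem{rema}{Remark}

\title{Deriving the exact fundamental diagram of a 2D-traffic system
  with long, evenly loaded roads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study the minplus traffic model of Farhi, Goursat and Quadrat, in which
  two circular roads share a junction with a priority rule. Its additive
  eigenvalue is known, and has served as an approximation of the average flow.
  We compute the average flow itself, in the limit of long roads on which the
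  vehicles are at first evenly spread, for instance at random. The result holds
  for fluid and for indivisible vehicles, at every density except the one or two
  where the limit jumps. In the recession phase the flow is that of a
  stop-and-go wave. It is an affine function of the density which crosses the
  eigenvalue, begins with a capacity drop, and ends with a jump to zero. For
  indivisible vehicles in this phase, we also obtain the exact flow of every
  large enough evenly loaded system.
\end{abstract}

%--------------------------
\section{Introduction}
%--------------------------

The fundamental diagram of a road network gives the average flow as a function
of the density $d$ of vehicles. Farhi, Goursat and Quadrat~\cite{FGQ09,FGQ11}
set out to derive it from a microscopic model. Their basic network has two
circular roads and one junction, where one road has priority over the other. Let
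$r$ be the share of the non priority road in the total length, and let
$d_2=(2r+1)/4$. Farhi~\cite{Far09} computed the additive eigenvalue of the
dynamics. For long roads and $r>1/2$ it is:
\begin{equation}\label{eigen}
  \lambda=\max\left\{\min\left\{d,\;\frac14,\;\frac{r-d}{2r-1}\right\},\;0\right\}.
\end{equation}
The interval $d_2<d<r$, where $\lambda$ decreases, is the \emph{recession phase}.

The priority rule destroys monotonicity, so the eigenvalue need not be the flow.
The simulations of~\cite{FGQ09,FGQ11} show that the two differ, mainly in the
recession phase, where a complicated periodic regime is seen. They also suggest
that the flow of a large system is a function of $r$ and $d$ alone. This function
was left undetermined, and~(\ref{eigen}) was proposed as an approximation
of it~\cite[Section~2.3]{FGQ11}.

We determine this function for systems whose vehicles are evenly spread at
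time~$0$. When the time, and then the lengths of the roads, tend to infinity,
the average flow tends to:
\begin{equation}\label{Phi}
  \Phi(r,d)=
  \begin{cases}
    \min\{d,1/4\} & \text{if } d<d_2,\\[1mm]
    \dfrac{1+3r-4d}{2(1+r)} & \text{if } d_2<d<r,\\[3mm]
    0 & \text{if } d>\max\{d_2,r\}.
  \end{cases}
\end{equation}
This is Theorem~\ref{main}. Its main part is the second line. In that phase the
junction alternates between full capacity and complete stops, as if it had a
traffic light. For indivisible vehicles, Theorem~\ref{exact} gives the flow in
that phase with no error term, once the evenly loaded system is large enough.

Apart from~\cite{Far09,FGQ09,FGQ11}, the closest works are the following.
Allamigeon, Capetillo and Gaubert~\cite{ACG24} prove that a wide class of systems
with priorities has stationary regimes; this does not give the flow of other
trajectories. Jin, Gan and Gayah~\cite{JGG13} find the stationary states of a
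kinematic wave model of two rings with fair merging. Oscillations caused by the
geometry of a network are studied by Jin and Zhang~\cite{JZ05}. Benjamini,
Gurel-Gurevich and Izkovsky~\cite{BGI07} analyze, from random initial positions,
a different automaton with one junction, in which vehicles do not turn. We borrow
three general ideas: Newell's elimination of the inside of a road~\cite{New93},
the fluid limits of queueing theory~\cite{Dai95}, and the use of an attractor to
control approximate trajectories for all times~\cite{Ben99}.

We write the dynamics of~\cite{Far09,FGQ11} in the standard algebra. The non
priority road has the cells $1,\ldots,n-1$, and the priority road has the cells
$n+1,\ldots,n+m-1$. The variable $x_i^k$ counts the entries into cell $i$ up to
time $k$, while $x_n^k$ and $x_{n+m}^k$ count the entries into the junction from
the two roads. We have $x^0=0$ and:
\begin{align*}
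  &x_i^{k+1}=\min\{a_{i-1}+x_{i-1}^k,\;\bar a_i+x_{i+1}^k\},
     \qquad i\neq 1,n,n+1,n+m,\\
  &x_{n+m}^{k+1}=\min\{\bar a_n+x_1^k+x_{n+1}^k-x_n^k,\;a_{n+m-1}+x_{n+m-1}^k\},\\
  (DS):\qquad
  &x_n^{k+1}=\min\{\bar a_n+x_1^k+x_{n+1}^k-x_{n+m}^{k+1},\;a_{n-1}+x_{n-1}^k\},\\
  &x_1^{k+1}=\min\{a_{n+m}+\sigma_1(x_n^k+x_{n+m}^k),\;\bar a_1+x_2^k\},\\
  &x_{n+1}^{k+1}=\min\{a_n+\sigma_2(x_n^k+x_{n+m}^k),\;\bar a_{n+1}+x_{n+2}^k\}.
\end{align*}
The numbers $a_i\in[0,1]$ are the initial contents of the cells. We put
$\bar a_i=1-a_i$ on the roads, and $\bar a_n=1-a_n-a_{n+m}$, which is assumed non
negative. We treat both versions of the model given in~\cite{FGQ11}:
\begin{itemize}
  \item In the \emph{fluid model}, $\sigma_1(s)=\sigma_2(s)=s/2$.
  \item In the \emph{integer model}, $a_i\in\{0,1\}$,
    $\sigma_1(s)=\lceil s/2\rceil$ and $\sigma_2(s)=\lfloor s/2\rfloor$. The
    vehicles then take the two exits of the junction in turn.
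\end{itemize}
The lower and upper average flows are:
$$\chi^-=\liminf_{k\to\infty}x_1^k/k,\qquad \chi^+=\limsup_{k\to\infty}x_1^k/k.$$

Let $r,d\in(0,1)$. A sequence of systems is \emph{evenly loaded with parameters
$(r,d)$} if:
\begin{equation}\label{even}
  m\to\infty,\qquad \frac{n}{n+m}\to r,\qquad
  \max_{1\leq j\leq n+m}\Big|\sum_{i=1}^j(a_i-d)\Big|=o(m).
\end{equation}
Such a sequence is fixed from now on, and we use $m$ as its index.

%-----------------------------------------------------
\section{Reducing the dynamics $(DS)$}
%-----------------------------------------------------

We keep only the variables at the junction:
$$P=x_1,\quad Q=x_{n+1},\quad U=x_n,\quad V=x_{n+m},\quad S=U+V,\quad
  J=\bar a_n+P+Q.$$
We extend them to negative times by:
\begin{align*}
  &P^{-j}=-\sum_{i=1}^ja_i, && U^{-j}=-\sum_{i=1}^j\bar a_{n-i}, && 1\leq j<n,\\
  &Q^{-j}=-\sum_{i=1}^ja_{n+i}, && V^{-j}=-\sum_{i=1}^j\bar a_{n+m-i}, && 1\leq j<m.
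\end{align*}
As in~\cite{Far09}, $b_n$ and $\bar b_n$ are the sums of the $a_i$ and of the
$\bar a_i$ over the non priority road, and $b_m$ and $\bar b_m$ are those over
the priority road. For $k\geq0$, let:
\begin{align*}
  &D_1^k=b_n+P^{k-n+1}, && H_1^k=\bar b_n+U^{k-n+1},\\
  &D_2^k=b_m+Q^{k-m+1}, && H_2^k=\bar b_m+V^{k-m+1}.
\end{align*}
The $D_i$ count the vehicles, and the $H_i$ the free places, which have had time
to reach the junction.

\begin{lemm}\label{four}
  The trajectory of $(DS)$ is non decreasing in $k$, and satisfies:
  \begin{align}
    &S^{k+1}=\min\{J^k,\;D_1^{k+1}+D_2^{k+1}\},\label{eS}\\
    &U^{k+1}=\max\{U^k,\;S^{k+1}-D_2^{k+1}\},\label{eU}\\
    &P^{k+1}=\min\{a_{n+m}+\sigma_1(S^k),\;H_1^{k+1}\},\label{eP}\\
    &Q^{k+1}=\min\{a_n+\sigma_2(S^k),\;H_2^{k+1}\}.\label{eQ}
  \end{align}
\end{lemm}

\begin{proof}
There are three steps.
\begin{itemize}
  \item We have $x^1\geq0$. Suppose that $x^k\geq x^{k-1}$. Then
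    $J^k\geq J^{k-1}\geq S^k$, which gives $V^{k+1}\geq V^k$. Also
    $J^k-V^{k+1}\geq U^k$, which gives $U^{k+1}\geq U^k$. The other equations of
    $(DS)$ are monotone, so $x^{k+1}\geq x^k$.

  \item Let $k\geq1$. In each of the last four equations of $(DS)$, the first
    term of the minimum giving $x_i^{k+1}$ is at most $1+x_i^{k-1}$. For $U$ and
    $V$ this follows from $J^k\leq1+S^{k-1}$. For $P$, we use $S^k\leq J^{k-1}$
    and $Q^{k-1}\leq a_n+\sigma_2(S^k)$ to get:
    $$a_{n+m}+\sigma_1(S^k)=a_{n+m}+S^k-\sigma_2(S^k)\leq1+P^{k-1}.$$
    The case of $Q$ is symmetric.

  \item Let $A=a_{n-1}+x_{n-1}^k$. Iterating $x_i^{j+1}\leq a_{i-1}+x_{i-1}^j$
    gives $A\leq D_1^{k+1}$. Follow the variables $x_{n-j}^{k+1-j}$,
    $j=1,2,\ldots$, until cell $1$ or time $0$ is reached. If each of them is
    given by the first term of its minimum, then $A=D_1^{k+1}$. Otherwise, at the
    first $j$ where this fails:
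    $$A=1+\sum_{i=1}^{j-1}a_{n-i}+x_{n-j+1}^{k-j}\geq1+U^{k-1}.$$
    By the second step, in both cases $A$ may be replaced by $D_1^{k+1}$ in the
    equation of $U^{k+1}$. The same argument, at the three other ends of the
    roads, gives~(\ref{eP}), (\ref{eQ}) and
    $V^{k+1}=\min\{J^k-U^k,D_2^{k+1}\}$. Now
    $S^{k+1}=\min\{J^k,V^{k+1}+D_1^{k+1}\}$ and $D_1^{k+1}\geq U^k$. This
    gives~(\ref{eS}), and then $V^{k+1}=\min\{S^{k+1}-U^k,D_2^{k+1}\}$, which
    is~(\ref{eU}).\qedhere
\end{itemize}
\end{proof}

Since the trajectory is non decreasing, the counters of neighboring cells differ
by at most $1$. Moreover $P^k,Q^k\leq S^k/2+3/2$ and $S^k\leq J^k$. With
$B^k=\min\{(D_1^k+D_2^k)/2,H_1^k,H_2^k\}$, Lemma~\ref{four} gives, for $k\geq0$:
\begin{gather}
  |P^k-S^k/2|\leq3,\qquad|Q^k-S^k/2|\leq3,\qquad S^k/2\leq B^k+3,\label{close}\\
  S^{k+2}\leq S^k+1,\quad\text{with equality if }S^k/2\leq B^k-2.\label{cap}
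\end{gather}
In particular all the cells have the same lower and upper average flows.

We now measure time in units of $m$, and vehicles in units of $m/4$. For $t\geq0$
we put $y_m(t)=2S^{mt}/m$ and $u_m(t)=4U^{mt}/m$, with linear interpolation. Thus
$4\chi^-$ and $4\chi^+$ are the lower and upper limits of $y_m(t)/t$. We will
need the constants:
\begin{itemize}
  \item[] $\ell=r/(1-r),\qquad\delta=4d,\qquad\gamma=4-\delta,$
  \item[] $K=\gamma\ell-\delta=\dfrac{4(r-d)}{1-r},\qquad
           \bar K=\ell-1-K=\dfrac{4(d-d_2)}{1-r}.$
\end{itemize}

\begin{lemm}\label{limit}
  On bounded intervals, $(y_m,u_m)$ converges uniformly to the unique solution
  of the following system, where $t\geq0$:
  \begin{align*}
    &y(t)=\min_{0\leq s\leq t}\{B(s)+t-s\},\\
    (L):\qquad
    &u(t)=\max_{0\leq s\leq t}\{2y(s)-y(s-1)-\delta\},\qquad v(t)=2y(t)-u(t),\\
    &B(t)=\min\Big\{\frac{\delta(\ell+1)+y(t-\ell)+y(t-1)}2,\;
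      \gamma\ell+u(t-\ell),\;\gamma+v(t-1)\Big\},
  \end{align*}
  with $y(t)=\delta t$ and $u(t)=v(t)=\gamma t$ for $t\leq0$.
\end{lemm}

\begin{proof}
The functions $y_m,u_m$ are uniformly Lipschitz. Take a convergent subsequence.
By~(\ref{even}) and~(\ref{close}), $4B^{mt}/m$ tends to $B(t)$. By~(\ref{close})
and~(\ref{cap}), the limit $y$ is $1$-Lipschitz on $[0,\infty)$, satisfies
$y\leq B$, and has slope $1$ wherever $y<B$. Since $y(0)=B(0)=0$, these
properties are equivalent to the first equation. The second one comes
from~(\ref{eU}). The solution is unique, because $B(t)$ only involves times up
to $t-\min\{1,\ell\}$.
\end{proof}

Lemma~\ref{limit} only describes times $k=O(m)$. To reach $k=\infty$ we need a
stability result, which is the object of the next section.

%-----------------------------------------------------
\section{Solving the limit system in the recession phase}
%-----------------------------------------------------

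In this section $d_2<d<r$, that is $K>0$ and $\bar K>0$. Then $\ell>K+1$,
$\delta>2$, $\gamma<2$, and:
$$4\Phi=\frac{K+1}{\ell+1/2}.$$
We put $w=u+\delta$, $F(t)=y(t)-y(t-1)$ and $G=y+F$. We will see that only the
second term of $B$ matters. So we study pairs $(y,w)$ of continuous non
decreasing functions, with $y$ $1$-Lipschitz, which satisfy on $\RR$ or on a
half-line $[t_0,\infty)$:
\begin{equation*}
  (R):\quad
  \begin{cases}
    G(t)\leq w(t)\leq y(t)+1,\text{ and $w$ is locally constant where $w>G$},\\
    y(t+\ell)\leq K+w(t),\text{ and $y(\cdot+\ell)$ has slope $1$ where this is strict}.
  \end{cases}
\end{equation*}
Here $w-y$ is the number of vehicles on the priority road. For $s\leq t$, the
system $(R)$ gives:
\begin{align}
  &w(t)=\max\Big\{w(s),\;\max_{[s,t]}G\Big\},\label{wmax}\\
  &y(t+\ell)=\min\Big\{y(s+\ell)+t-s,\;\min_{s\leq s'\leq t}\big(K+w(s')+t-s'\big)\Big\}.
     \label{ymin}
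\end{align}
It also gives, for $t\geq t_0+\ell$ in the case of a half-line:
\begin{equation}\label{growth}
  K\leq y(t+\ell)-y(t)\leq K+1<\ell.
\end{equation}
The upper bound is clear. It shows that $y$ never has slope $1$ during a time
$\ell$. So there is a last $s\leq t$ with $y(s+\ell)=K+w(s)$, and then
$y(t+\ell)=K+w(s)+t-s\geq K+y(t)$.

A \emph{run} is a maximal interval of positive length on which $y$ has slope $1$.
It is \emph{long} if its length is at least $1$. A \emph{stop} is a maximal
interval of positive length on which $y$ is constant. The values of $y$ are
called \emph{levels}. The next three lemmas concern any solution of $(R)$.

\begin{lemm}\label{transport}
  Suppose that $y$ has slope $1$ on $[\alpha,\beta]$ and that
  $G(\beta)>w(\alpha)$. Let $s\in[\alpha,\beta)$ satisfy $G(s)=w(\alpha)$. Then
  $w(s)=w(\alpha)$, $w(\beta)=G(\beta)$, and $y$ crosses the levels
  $[K+w(\alpha),K+G(\beta)]$ with slope $1$. This crossing starts at the first
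  time $t\geq s+\ell$ at which $y(t)=K+w(\alpha)$.

  In particular, if $y$ has slope $1$ on $[\alpha,\beta]$ and
  $\beta-\alpha\geq1$, then it crosses with slope $1$ the levels
  $[K+w(\alpha),K+1+y(\beta)]$, which contain $[y(\alpha),y(\beta)]+K+1$.
\end{lemm}

\begin{proof}
The slope of $G$ on $[\alpha,\beta]$ is at least $1$. So $w=w(\alpha)$ on
$[\alpha,s]$ and $w=G$ on $[s,\beta]$. Hence $w(s+\tau)\geq w(\alpha)+\tau$ for
$0\leq\tau\leq G(\beta)-w(\alpha)$. Since $y(s+\ell)\leq K+w(\alpha)$, the time
$t$ exists. For the same values of $\tau$ we have
$w(t-\ell+\tau)\geq w(\alpha)+\tau$, and~(\ref{ymin}) gives $y(t+\tau)=y(t)+\tau$.
If $\beta-\alpha\geq1$, then $G(\beta)=y(\beta)+1>y(\alpha)+1\geq w(\alpha)$.
\end{proof}

\begin{lemm}\label{stop}
  Suppose that a stop $[\alpha-I,\alpha]$ lies between two long runs, the second
  being $[\alpha,\beta]$. Let $h=\min\{I,1/2\}$. Then $w=y(\alpha)+1>G$ on
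  $(\alpha-I,\alpha+h)$, and:
  $$w(\alpha+\tau)-y(\alpha)-1=
    \begin{cases}
      \max\{2\tau-1,\;\tau-I\} & \text{if } h\leq\tau\leq1,\\
      \tau & \text{if } 1\leq\tau\leq\beta-\alpha.
    \end{cases}$$
\end{lemm}

\begin{proof}
At the start of the stop, $w=G=y(\alpha)+1$. Later in the stop $F<1$, so
$G<y(\alpha)+1$. For $0\leq\tau\leq1$ we have
$y(\alpha+\tau-1)=y(\alpha)-(1-I-\tau)^+$, so
$G(\alpha+\tau)-y(\alpha)-1=\max\{2\tau-1,\tau-I\}$. This increases and vanishes
at $\tau=h$. On the rest of the run, $G=y+1$. We conclude by~(\ref{wmax}).
\end{proof}

We say that $[\alpha,\beta]$ is \emph{complete} if $y$ has slope $1$ on it and
$y(\beta)=K+w(\alpha)$. In terms of traffic, the junction uses without a break
all the room which was free on the non priority road at time $\alpha$.

\begin{lemm}\label{complete}
  If there is a complete interval, then from some time on, runs of length $K+1$
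  alternate with stops of length $\bar K+1/2$.
\end{lemm}

\begin{proof}
Let $[\alpha,\beta]$ be complete. Its length is
$K+w(\alpha)-y(\alpha)\leq K+1<\ell$, and $G(\beta)-w(\alpha)=K+F(\beta)>0$. Take
$s$ as in Lemma~\ref{transport}, and put $\alpha'=s+\ell>\beta$. Since
$y(\alpha')\leq K+w(s)=y(\beta)$, the function $y$ is constant on
$[\beta,\alpha']$. So is $w$, because $G$ does not increase there. By
Lemma~\ref{transport}, $y$ has slope $1$ on $[\alpha',\beta']$, where:
$$\beta'-\alpha'=K+F(\beta)\geq K+\min\{\beta-\alpha,1\}.$$
Moreover $y(\beta')=K+w(\beta)=K+w(\alpha')$, so $[\alpha',\beta']$ is complete.
After finitely many such steps, all the lengths equal $K+1$. Lemma~\ref{stop}
then shows that the stop which comes next after a stop of length $I$ has length
$\bar K+\min\{I,1/2\}$. This recursion reaches $\bar K+1/2$ in finitely many
steps.
\end{proof}

We fix a distance on $C(\RR,\RR^2)$ for the uniform convergence on bounded
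intervals. Functions given on a half-line are extended by constants. The
\emph{shifts} of $z=(y,w)$ are:
$$z[t]=\big(y(t+\cdot)-y(t),\;w(t+\cdot)-y(t)\big).$$
Let $X$ be the set of solutions of $(R)$ on $\RR$ with $y(0)=0$. The conditions
$(R)$ pass to the limit, and $w$ is $2$-Lipschitz by~(\ref{wmax}). So $X$ is
compact. The shifts $z[t]$ of any solution have limit points as $t\to+\infty$,
and these lie in $X$.

A \emph{wave with $p$ runs} is an element of $X$ such that:
$$y(t+\ell+1/2)=y(t)+K+1\quad\text{for all }t,$$
and whose period consists of $p$ long runs alternating with $p$ stops of length
at least $1/2$. We distinguish two cases:
\begin{itemize}
  \item If $K\geq2\bar K$, then $\Omega$ is the set of waves with one run. A
    solution is \emph{good} if it has a complete interval.
  \item If $K<2\bar K$, then $\Omega$ is the set of waves with $p<K+1$ runs. A
    solution is \emph{good} if it has a complete interval, or if $y$ has slope $1$
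    on an interval of length greater than $1$ where $(R)$ holds.
\end{itemize}
The set $\Omega$ is compact. In a period, the runs have total length $K+1$ and
the stops have total length $\bar K+1/2$. So each element of $\Omega$ has a run
longer than $1$ and a stop longer than $1/2$. Every wave also satisfies:
\begin{align}
  &y(t)<K+w(t-\ell)\quad\text{for $t$ in the interior of a run},\label{strict1}\\
  &w>G\quad\text{on }(\beta,\alpha+1/2),\text{ for each stop }[\beta,\alpha].
     \label{strict2}
\end{align}
Indeed, (\ref{strict2}) is part of Lemma~\ref{stop}. For a run
$[\alpha,\alpha+L]$ and $0<\tau<L$, the same lemma gives
$w(\alpha+1/2+\tau)-y(\alpha)-1\geq\min\{2\tau,\tau+1/2,L\}>\tau$. This
is~(\ref{strict1}) one period later.

\begin{theo}\label{attract}
  ~
  \begin{enumerate}
    \item There is $\veps>0$ such that each $z\in X$ with
      $\dist(z,\Omega)\leq\veps$ is good.
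    \item If $z=(y,w)$ is a good solution of $(R)$, then $y(t)/t\to4\Phi$, and
      $z[t]$ has a limit point in $\Omega$, as $t\to+\infty$.
  \end{enumerate}
\end{theo}

\begin{proof}
1. By compactness, it is enough to show that all the elements of $X$ near a given
wave of $\Omega$ are good. If $K<2\bar K$, then~(\ref{strict1}) holds on a compact
interval of length greater than $1$. It still holds there for nearby solutions,
which thus have slope $1$ on that interval.

If $K\geq2\bar K$, let $[\alpha,\beta]$ be a run of the wave. The stop before it
is $[\beta-\ell-1/2,\alpha]$. By~(\ref{strict1}) and~(\ref{strict2}), a nearby
solution $(y,w)$ has $y(t)<K+w(t-\ell)$ on $[\alpha+1/4,\beta-1/4]$, and has $w$
constant on $[\beta-\ell-1/4,\alpha+1/4]$. Let $\beta'$ be the first time after
$\alpha+1/4$ at which $y(\beta')=K+w(\beta'-\ell)$. Using~(\ref{growth}), we get
$\beta-1/4<\beta'<\alpha+1/4+\ell$. So $w(\beta'-\ell)=w(\alpha+1/4)$, and
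$[\alpha+1/4,\beta']$ is complete.

2. If $z$ has a complete interval, we apply Lemma~\ref{complete}. So suppose that
$K<2\bar K$ and that $y$ has slope $1$ during a time $L>1$. By
Lemma~\ref{transport} and~(\ref{growth}), this happens again and again, at
bounded time intervals. Hence each limit point of $z[t]$ has a run of length at
least $L$.

Let $\nu$ be a weak limit of the measures $T^{-1}\int_0^T\delta_{z[t]}\,dt$, as
$T\to\infty$. It is invariant under shifts, and is carried by these limit points.
By Poincar\'e's recurrence theorem, $\nu$-almost every point is recurrent. We
claim that \emph{a recurrent point of $X$ with a run longer than $1$ lies in
$\Omega$}. The claim gives $\nu(\Omega)=1$, so $z[t]$ has a limit point in
$\Omega$. As this holds for each $\nu$, the time average of $y(t+\ell+1/2)-y(t)$
tends to $K+1$, and so $y(t)/t\to4\Phi$.

To prove the claim, let $z=(y,w)$ now denote such a point, with $z[t_j]\to z$ and
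$t_j\to+\infty$.
\begin{itemize}
  \item \emph{The levels of the long runs form a periodic set.} Let $\Lambda$ be
    this set. It is the union of the intervals $[y(t-1),y(t)]$ with $F(t)=1$, and
    it is a locally finite union of closed intervals of length at least $1$. By
    Lemma~\ref{transport}, $\Lambda+K+1\subset\Lambda$. So the measure $g(A)$ of
    $\Lambda\cap[A,A+K+1]$ is non decreasing in $A$. A level which lies in
    $\Lambda-y(t_j)$ for infinitely many $j$ lies in $\Lambda$, since the
    corresponding times are bounded by~(\ref{growth}), and the condition $F(t)=1$
    is closed. Fatou's lemma gives $\limsup_j g(A+y(t_j))\leq g(A)$. As
    $y(t_j)\to\infty$, the function $g$ is constant. Thus $\Lambda+K+1=\Lambda$.

  \item \emph{We have $\Lambda=\RR$.} Otherwise a component of $\Lambda$ has a
    left end $A=y(\alpha)$, where $[\alpha,\beta]$ is a long run. Then $A+K+1$ is
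    also a left end, and Lemma~\ref{transport} forces $w(\alpha)=A+1$. Since
    $w\to-\infty$ at $-\infty$, there is $s\leq\alpha$ with $G(s)=w(\alpha)$.
    From $y(s)+F(s)=A+1$ we get $y(s)=A$ and $F(s)=1$. So
    $[A-1,A]\subset\Lambda$, a contradiction. Therefore long runs alternate with
    stops on the whole line.

  \item \emph{The levels of the stops form a periodic set.} Let $\Sigma$ be this
    set, which is not empty by~(\ref{growth}). By Lemma~\ref{transport},
    $A\notin\Sigma$ implies $A+K+1\notin\Sigma$. So the number $N(A)$ of points of
    $\Sigma\cap(A,A+K+1]$ is non increasing. For large $j$, each given stop of $z$
    meets a stop of $z[t_j]$, at a nearby level. Hence $N(A+y(t_j))\geq N(A)$ if
    $A\notin\Sigma$ and $j$ is large. So $N$ is a constant $p$, and
    $\Sigma+K+1=\Sigma$. One run is longer than $1$, so $p<K+1$.

  \item \emph{All the stops have length at least $1/2$.} Let the runs start at
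    the times $\alpha_i$, $i\in\ZZ$, after stops of lengths $I_i$. Put
    $h_i=\min\{I_i,1/2\}$. During a stop we have $y(t)=K+w(t-\ell)$. So
    $\alpha_{i+p}-\ell$ is the last time at which $w$ equals
    $y(\alpha_{i+p})-K=y(\alpha_i)+1$. By Lemma~\ref{stop},
    $\alpha_{i+p}=\alpha_i+\ell+h_i$. Therefore:
    \begin{equation}\label{stops}
      I_{i+1}+\cdots+I_{i+p}=\bar K+h_i,\qquad I_{i+p}=I_i+h_i-h_{i-1}.
    \end{equation}
    If $I_i\geq1/2$, then $I_{i+jp}\geq1/2$ for all $j\geq0$. If we also had
    $I_{i+1}<1/2$, then $1/2-I_{i+1+jp}$ would double at each step, which is
    impossible. So $I_i\geq1/2$ implies $I_{i+1}\geq1/2$. Hence, if one stop is
    shorter than $1/2$, so are all the earlier ones. Averaging the first equation
    of~(\ref{stops}) over them gives $\bar K\leq(p-1)/2<K/2$, a contradiction.
\end{itemize}
Thus $\alpha_{i+p}=\alpha_i+\ell+1/2$ for all $i$, and $z\in\Omega$.
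\end{proof}

It remains to show that an even initial load leads to these waves.

\begin{theo}\label{select}
  The solution of $(L)$, with $w=u+\delta$, is a good solution of $(R)$ on some
  half-line $[t_0,\infty)$, with $t_0>1$.
\end{theo}

\begin{proof}
The first term of $B$ exceeds $y$ for $t>0$, because $\delta>1$. Since $\delta>2$,
we have $G\leq G(0)=\delta$ on $[0,1]$. So $w=\delta$ on $[0,1]$, and for $t\geq1$:
$$w(t)=\max\Big\{\delta,\;\max_{[1,t]}G\Big\}\leq\max\{\delta,\;y(t)+1\}.$$
The second term of $B$ is $\gamma t$ for $t\leq\ell$, and $K+w(t-\ell)$ afterwards.
The third term is $\gamma t$ for $t\leq1$, and afterwards it is:
$$4+2y(t-1)-w(t-1)\geq y(t-1)+\min\{\gamma+y(t-1),\;3\}.$$
It follows that $y(t)=\min\{\gamma,1\}\,t$ on $[0,\ell]$. For $t\geq\ell$ we have
$\gamma+y(t-1)\geq\min\{\gamma\ell,\ell\}>1$, so the third term exceeds $y(t)$.
Hence the second line of $(R)$ holds for all $t\geq0$. The first line holds as
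soon as $t\geq1$ and $y(t)\geq\delta-1$.

If $\gamma\geq1$, then $y(t)=t$ up to the time $\gamma\ell=K+\delta$. With
$t_0=\delta-1$ we have $w(t_0)=\delta$, so $[t_0,\gamma\ell]$ is complete.

From now on $\gamma<1$. We put $t_0=\delta/\gamma-1>2$, so that
$\ell-t_0=1+K/\gamma$. Then $w=\delta$ on $[0,t_0]$, and $w(t)=\gamma(t+1)$ on
$[t_0,\ell]$. So $y$ and $w=y+\gamma$ are constant on $[\ell,\ell+t_0]$. Next $y$
has slope $\gamma$ on $[\ell+t_0,2\ell]$, and is constant on $[2\ell,2\ell+t_0]$.
We follow this burst of traffic from one round to the next.

\emph{Profiles.} Let $f$ be non decreasing, $1$-Lipschitz, zero on $(-\infty,0]$
and eventually constant. Its \emph{duration} $e$ is the first time at which it
equals $f(\infty)$. We say that the solution has the \emph{profile} $f$ at time
$\alpha$ if:
$$y(\alpha+\tau)=y(\alpha)+f(\tau)\ \text{ on }[-1,\ell],\qquad
  f(\infty)=K+q,\quad\text{where }q=w(\alpha)-y(\alpha).$$
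Suppose that $e\leq\ell-1$. Put $W(\tau)=\max_{\tau'\leq\tau}\{2f(\tau')-f(\tau'-1)\}$,
and let $s$ be the last time at which $W(s)=q$. We have $y(\alpha+\ell)=K+w(\alpha)$
and, by~(\ref{wmax}), $w(\alpha+\tau)=w(\alpha)+(W(\tau)-q)^+$ on $[0,\ell]$. So
$y$ is constant on $[\alpha+\ell-1,\alpha+\ell+s]$, and the formula for $w$
extends to $[0,\ell+s]$. By~(\ref{ymin}), the solution has at time
$\alpha+\ell+s$ the profile:
$$f^*=\CT\big(W(s+\cdot)-q\big),\qquad\text{where}\quad
  \CT g(\tau)=\min_{0\leq\tau'\leq\tau}\{g(\tau')+\tau-\tau'\}.$$
Formulas for profiles are written for $\tau\geq0$. We use two rules:
\begin{enumerate}
  \item[(a)] If $g(0)=0$ and $g$ is concave on $[0,\tau]$, then
    $\CT g(\tau)=\min\{\tau,g(\tau)\}$.
  \item[(b)] Suppose that $f=\min\{\hat f,K+q\}$ with $\hat f$ non decreasing.
    Compute $\hat W$ and $\hat f^*$ from $\hat f$, with the same $q$. Then
    $W=\min\{\hat W,\hat W(e)\}$. So $f^*=\min\{\hat f^*,\hat W(e)-q\}$, and the
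    next value of $q$ is $\hat W(e)-\hat f(e)$.
\end{enumerate}
A profile $\min\{\tau,K+q\}$ gives a complete interval. If $\gamma<2/3$, then
$3K=3\gamma\ell-3\delta<2(\ell-1)$, that is $K<2\bar K$. In that case it is also
enough to find a run longer than $1$.

The profile at time $\ell+t_0$ has $\hat f=\gamma\tau$, $q=\gamma$ and
$1<e=\ell-t_0<\ell-1$. The next one has a smaller duration, $q=\gamma$ again, and:
\begin{equation}\label{first}
  \hat f=\min\{\tau,\;2\gamma\tau,\;\gamma\tau+\gamma/2\}.
\end{equation}
There are three cases.
\begin{itemize}
  \item \emph{Case $2/3\leq\gamma<1$.} Then~(\ref{first}) has the form
    $\hat f=\min\{\tau,L+\gamma(\tau-L)\}$ with $L\geq1$. For such a function,
    $\hat W$ has slopes $2$, $1$ and $2\gamma-1$ on $[0,1]$, $[1,L]$ and
    $[L,L+1]$, and equals $\hat f+\gamma$ afterwards. With $q=\gamma$ we have
    $s=\gamma/2$, and $\hat W(L+1)-\gamma=L+\gamma\geq L+1-s$. So $\hat f^*$ has
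    the same form, with:
    $$L^*=L+\frac{\gamma^2}{2(1-\gamma)}\geq L+\gamma.$$
    As long as $e\geq L+1$, rule~(b) keeps $q=\gamma$, and the duration does not
    increase. So at some round $e<L+1$. Then $f^*(\infty)\leq L+\gamma\leq L^*$,
    and we get a complete interval.

  \item \emph{Case $1/2<\gamma<2/3$.} Then~(\ref{first}) has the same form, with
    $L=\gamma/(2-2\gamma)\in(1/2,1)$. On $[0,L+1]$ the function $\hat W$ is
    increasing and concave, with slopes $2$, $2\gamma$ and $2\gamma-1$. We have
    $s=\gamma/2<L$ and $\hat W(s+1)-\gamma>\hat W(1)-\gamma=2\gamma>1$. By
    rule~(a), $\hat f^*(\tau)=\tau$ up to a time greater than $1$. By rule~(b),
    $f^*$ gives a run longer than $1$ or a complete interval.

  \item \emph{Case $\gamma\leq1/2$.} Here $\ell>\delta/\gamma\geq7$. Call
    \emph{head} a profile $g$ which is concave on $[0,\infty)$ and has duration at
    most $1$. Its \emph{mass} is $\mu=g(1)$. Whenever $W=2g$ for a head $g$,
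    rule~(a) shows that $f^*$ is a head of mass $2\mu-q$ if $2\mu-q\leq1$, and
    that it starts with a run longer than $1$ otherwise. If $f=g$ is itself a
    head, then $W=2g$ and $2\mu-q=\mu+K$. So a head leads to a run longer than $1$
    in finitely many rounds.

    For~(\ref{first}), $\hat W$ has slopes $4\gamma$, $2\gamma$, $0$ and $\gamma$,
    with breaks at $1/2$, $1$ and $3/2$. Thus $s=1/4$ and:
    $$\hat f^*=\min\{\tau,\;4\gamma\tau,\;2\gamma\tau+\gamma/2,\;2\gamma\}
       +\gamma(\tau-5/4)^+.$$
    If $e\leq3/2$, then $f^*$ is a head. Otherwise the duration decreases by $1/4$,
    and the new profile has the form:
    \begin{equation}\label{head}
      \hat f=g+\gamma(\tau-\kappa)^+,\qquad q=\gamma,\qquad 1\leq\kappa<e,
    \end{equation}
    where $g$ is a head of mass $\mu\geq2\gamma$.

    Consider any profile of this form. On $[1,\kappa+1]$, concavity gives
    $g(\tau-1)\geq\mu\min\{\tau-1,1\}\geq2\gamma(\tau-\kappa)^+$. So
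    $2\hat f(\tau)-\hat f(\tau-1)$ is at most $2\mu$ there. Afterwards it equals
    $\mu+\gamma(\tau-\kappa+1)$. Hence:
    $$\hat W=2g+\gamma(\tau-\kappa')^+,\qquad
      \kappa'=\kappa+\mu/\gamma-1\geq\kappa+1.$$
    If $e\leq\kappa'$, then $W=2g$, a case treated above. Let $e>\kappa'$. If
    $2\mu-\gamma>1$, then $f^*$ starts with a run longer than $1$, since
    $W\geq2g$. Otherwise $f^*$ has the form~(\ref{head}) again, with $\kappa'-s$
    in place of $\kappa$, with duration $e-s$, and with a head of mass
    $2\mu-\gamma\geq\mu+\gamma$. The mass of a head is at most $1$, so this can
    happen only finitely many times.\qedhere
\end{itemize}
\end{proof}

%-----------------------------------------------------
\section{Deriving the fundamental diagram}
%-----------------------------------------------------

\begin{theo}\label{main}
  Consider an evenly loaded sequence of fluid or integer systems, with parameters
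  $r,d\in(0,1)$. Suppose that $d\neq d_2$, and that $d\neq r$ if $r>1/2$. Then
  $\chi^-$ and $\chi^+$ both tend to the number $\Phi(r,d)$ given by~(\ref{Phi}).
\end{theo}

\begin{rema}
The diagram compares with the eigenvalue as follows.
\begin{itemize}
  \item If $r>1/2$, the flow drops at $d=d_2$ from $1/4$ to $r/(2+2r)$. It drops
    again at $d=r$, from $(1-r)/(2+2r)$ to $0$. The eigenvalue~(\ref{eigen}) is
    continuous at both points.
  \item In the recession phase, $\Phi=\lambda$ only at $d=(4r+1)/6$. Below this
    density $\Phi<\lambda$. Above it $\Phi>\lambda$: the waves carry more traffic
    than the stationary regime.
  \item If $r<1/2$ and $r<d<d_2$, three eigenvalues are given in~\cite{Far09}.
    The approximation of~\cite{FGQ11} retains the eigenvalue $0$. Long and evenly
    loaded roads select the largest of the three.
  \item Some assumption on the initial load is needed. The fluid model, started
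    from the cell contents of an eigenvector, has the eigenvalue as its flow.
\end{itemize}
\end{rema}

\begin{proof}[Proof of Theorem~\ref{main}]
All the terms $o(1)$ below tend to $0$ as $m\to\infty$, uniformly in time. We put
$w_m=u_m+\delta$ and $F_m(t)=y_m(t)-y_m(t-1)$. By~(\ref{eU}), (\ref{close})
and~(\ref{cap}), for $1\leq s\leq t$:
\begin{equation}\label{wm}
  w_m(t)=\max\Big\{w_m(s),\;\max_{[s,t]}(y_m+F_m)\Big\}+o(1),\qquad
  F_m(t)\leq1+o(1).
\end{equation}
\begin{itemize}
  \item \emph{Case $d_2<d<r$.} Take $t_0$ from Theorem~\ref{select}. By
    Lemma~\ref{limit} and~(\ref{wm}), $-o(1)\leq w_m-y_m\leq1+o(1)$ on
    $[t_0,\infty)$. So for $t\geq t_0+\ell+1$:
    \begin{equation}\label{slack}
      \begin{aligned}
        \tfrac4mH_2^{mt}&\geq y_m(t)+2-o(1),\\
        \tfrac2m(D_1^{mt}+D_2^{mt})&\geq y_m(t)+\tfrac12(\delta-1)(\ell+1)-o(1),
      \end{aligned}
    \end{equation}
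    while $4H_1^{mt}/m=K+w_m(t-\ell)+o(1)$. Let $z_m=(y_m,w_m)$.
    From~(\ref{close}), (\ref{cap}), (\ref{wm}) and~(\ref{slack}) we obtain the
    following: if $m_j\to\infty$ and $t_j\to\infty$, at any speeds, then a
    subsequence of $z_{m_j}[t_j]$ converges to an element of $X$.

    By Theorems~\ref{attract} and~\ref{select}, the shifts of the solution of
    $(L)$ have a limit point in $\Omega$. So Lemma~\ref{limit} gives times
    $T_m\to\infty$ with $\dist(z_m[T_m],\Omega)\to0$.

    Take $\veps$ from Theorem~\ref{attract}, and let $0<\eta\leq\veps$. We claim
    that there is $A$ such that, for all large $m$ and all $t\geq T_m$ with
    $\dist(z_m[t],\Omega)\leq\veps$, some $\tau\in[1,A]$ satisfies:
    \begin{equation}\label{return}
      \dist(z_m[t+\tau],\Omega)<\eta,\qquad
      |y_m(t+\tau)-y_m(t)-4\Phi\tau|<\eta\tau.
    \end{equation}
    Otherwise there are $m_j\to\infty$ and $t_j\geq T_{m_j}$ for which this fails
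    with $A=j$. A subsequence of $z_{m_j}[t_j]$ tends to some $z=(y,w)\in X$ with
    $\dist(z,\Omega)\leq\veps$. By Theorem~\ref{attract}, there is $\tau\geq1$
    with $\dist(z[\tau],\Omega)<\eta$ and $|y(\tau)-4\Phi\tau|<\eta\tau$. This
    $\tau$ satisfies~(\ref{return}) far along the subsequence, a contradiction.

    For a fixed large $m$, we apply the claim repeatedly, starting from $T_m$. This
    cuts $[T_m,\infty)$ into intervals of lengths in $[1,A]$, on each of which the
    mean slope of $y_m$ is within $\eta$ of $4\Phi$. So $|4\chi^\pm-4\Phi|\leq\eta$.

  \item \emph{Case $d<d_2$.} Here $\bar K<0$ and $\gamma>1$. Put
    $\varphi=\min\{\delta,1\}$. The solution of $(L)$ is $y(t)=\varphi t$. Indeed,
    this function gives $y-(\delta-\varphi)\leq u\leq y$ for $t\geq0$. The first
    term of $B$ is at least $y$, with equality if $\delta\leq1$. The third term
    exceeds $y$ by at least $(\gamma-\varphi)\min\{t,1\}$. The second term exceeds
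    $y$ by $(\gamma-\varphi)t$ for $t\leq\ell$, and afterwards by at least
    $(\gamma-\varphi)\ell-(\delta-\varphi)$. This number is
    $(\gamma-\delta)\ell>0$ if $\delta\leq1$, and $-\bar K>0$ otherwise.

    So for large $m$, the terms $H_1,H_2$ play no part in~(\ref{eP}) and~(\ref{eQ})
    between the times $n+m$ and $4(n+m)$. Let us continue the trajectory with these
    two terms deleted. The resulting recursion for $(S,P,Q)$ is monotone and
    autonomous, and its delays are less than $n+m$. It commutes with the addition
    of $(2i,i,i)$, $i\in\ZZ$. Let $0\leq j\leq n+m$. For $0\leq k\leq2(n+m)$, the
    increments of $S/2$, $P$ and $Q$ from time $k$ to time $k+j$ are
    $\varphi j/4+o(m)$. Comparing the trajectory with its shift by $j$ steps, we
    get the same estimate for all $k$, uniformly.

    Define $U$ by~(\ref{eU}). Then
    $y_m-(\delta-\varphi)-o(1)\leq u_m\leq y_m+o(1)$ at all times. So $H_1$ and
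    $H_2$ keep the positive margins found above, up to $o(1)$. The continued
    trajectory thus satisfies~(\ref{eS})--(\ref{eQ}), and is the true one. Hence
    $\chi^\pm\to\varphi/4$.

  \item \emph{Case $d>\max\{d_2,r\}$.} Here $K<0<\bar K$. Suppose that $y_m$ is
    unbounded, and let $A=\limsup_tF_m(t)$. By~(\ref{wm}),
    $\limsup_t(w_m-y_m)\leq A+o(1)$. We also have
    $y_m(t+\ell)\leq K+w_m(t)+o(1)$ and:
    $$F_m(t+\ell)\leq y_m(t+\ell)-y_m(t)+(1-\ell)^++o(1).$$
    So $0\leq K+(1-\ell)^++o(1)=\max\{K,-\bar K\}+o(1)$, which is false for large
    $m$. Thus $y_m$ is bounded, and $\chi^\pm=0$.\qedhere
\end{itemize}
\end{proof}

\begin{theo}\label{exact}
  Consider an evenly loaded sequence of integer systems, with $d_2<d<r$. Let
  $M=\sum_ia_i$ be the number of vehicles, and $c=\lfloor(m+1)/4\rfloor$. For all
  but finitely many systems of the sequence, $x_1^{k+n+2c}=x_1^k+n+c-M$ for all
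  large $k$. In particular:
  $$\chi^-=\chi^+=\frac{n+c-M}{n+2c}.$$
\end{theo}

\begin{proof}
The differences $x_i^k-x_1^k$ are bounded integers, and $(DS)$ commutes with the
addition of one integer to all the $x_i$. So the trajectory is eventually
periodic, up to additive constants. We work in this periodic regime, extended to
all times. We take $m$ so large that $M<n$, that the flow lies in $(0,1/4)$ and
that, by~(\ref{slack}), the first terms give the minima in~(\ref{eS})
and~(\ref{eQ}).

Let $\tau_j$ be the time at which $P$ reaches $j$; we call it an \emph{exit}. The
junction is then empty. One vehicle enters it at $\tau_j+1$ and leaves for the
priority road at $\tau_j+2$. Another enters at $\tau_j+3$ and leaves at
$\tau_{j+1}$. The first of the two is \emph{ready}, that is counted in $D_2$, from
time $\tau_j+m+1$. By~(\ref{eU}), an entry is given to the priority road exactly
when this road holds a ready vehicle. Every other entry creates a \emph{hole} on
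the non priority road. We number the holes by the value of $\bar b_n+U$. If hole
$j$ is created at time $e_j$, then~(\ref{eP}) gives:
\begin{equation}\label{dater}
  \tau_j=\max\{\tau_{j-1}+4,\;e_j+n-1\}.
\end{equation}
Let $C_j$ be the number of vehicles on the priority road at time $\tau_j+3$. At
that time $M=(b_n+j-U)+C_j+1$. So the last hole created by then has the number:
$$\psi(j)=j+C_j+n-M.$$
A \emph{platoon} is a maximal sequence of exits $4$ steps apart, together with
the two entries following each exit. Platoon $i$ has its first exit at time
$\alpha_i$. Its last exit has the number $j_i$ and takes place at time $\beta_i$.
Its size is $L_i=j_i-j_{i-1}$.
\begin{itemize}
  \item \emph{Some platoon has $L_i\geq c$, and some platoon has
    $\alpha_i-\beta_{i-1}\geq m+2-2c$.} Suppose that this fails for infinitely
    many systems. By~(\ref{return}), along a subsequence of them there are times
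    $t_m$, as far into the periodic regime as we like, such that $z_m[t_m]$ tends
    to a wave of $\Omega$. This wave has a run longer than $1$. By~(\ref{strict1}),
    (\ref{slack}) and~(\ref{cap}), entries occur every $2$ steps on any compact
    part of the interior of this run, for large $m$. This gives $L_i\geq c$. The
    wave also has a stop longer than $1/2$. For $t$ inside the stop,
    (\ref{strict2}) and periodicity give $w(t-\ell)>G(t-\ell)$. So on any compact
    part of its interior, $H_1$ is constant for large $m$. There the exits occur
    every $4$ steps until $P=H_1$, and then cease. There are only $o(m)$ of them,
    since $y$ is constant. As $m+2-2c=m/2+O(1)$, we get the second inequality too,
    a contradiction.

  \item \emph{We have $C_j\leq c$ for all $j$, and $C_{j_i}=c$ if $L_i\geq c$.}
    The vehicle sent to the priority road after exit $j'\leq j$ is not ready at
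    time $\tau_j+3$ exactly when $\tau_j-\tau_{j'}\leq m-3$. There are at most $c$
    such $j'$, and exactly $c$ if the last $c$ exits are $4$ steps apart. So
    $C_j\leq c$ whenever a hole is created at time $\tau_j+3$ or $\tau_{j+1}+1$,
    which happens in each period. If no hole is created at time $\tau_j+3$, then
    $C_j\leq C_{j-1}$. Both assertions follow.

  \item \emph{There is $p\geq1$ with $\psi(j_i)=j_{i+p}$ for all $i$.} When a hole
    is created, no vehicle is ready, and at most one becomes ready in the next $4$
    steps. So successive holes created by one platoon are at most $4$ steps apart.
    By~(\ref{dater}), the exits with these numbers belong to one platoon. Hence
    the set $\CJ$ of all the $j_i$ satisfies $\CJ\subset\psi(\CJ)$. The map $\psi$
    is non decreasing and commutes with translation by a period. Counting modulo
    the period shows that it is a bijection of $\CJ$, hence a shift of the indices.
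    This shift is positive because $M<n$.

  \item \emph{We have $j_{i+p}=j_i+n+c-M$ for all $i$.} The difference
    $j_{i+p}-j_i$ is periodic in $i$, and at most $n+c-M$. If $L_i\geq c$, it has
    this value, and $L_{i+p}=L_i+c-C_{j_{i-1}}\geq c$. So equality holds on one
    class of $i$ modulo $p$. The mean of the difference is the same on all the
    classes, so equality holds everywhere. Thus $C_{j_i}=c$ and $L_{i+p}=L_i$ for
    all $i$.

  \item \emph{We have $\alpha_{i+p}=\alpha_i+n+2c$ for all $i$.} Let $h_i$ be the
    number of entries of platoon $i$ before its first hole. This hole is created
    at time $\alpha_i+1+2h_i$, and its number is that of the first exit of platoon
    $i+p$. So $\alpha_{i+p}=\alpha_i+n+2h_i$ by~(\ref{dater}). The priority road
    holds $c$ vehicles at time $\alpha_i$, and no other is ready before
    $\alpha_i+m+1>\alpha_i+2c+1$. Hence $h_i\leq c$. Suppose that
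    $\alpha_i-\beta_{i-1}\geq m+2-2c$. The $k$-th of these $c$ vehicles is ready
    by the time:
    $$\beta_{i-1}+m+1-4(c-k)\leq\alpha_i+2k-1.$$
    So $h_i=c$. Since $L_{i-1+p}=L_{i-1}$, we also have:
    $$\alpha_{i+p}-\beta_{i-1+p}=\alpha_i-\beta_{i-1}+2(c-h_{i-1})\geq m+2-2c.$$
    Thus $h_i=c$ on one class modulo $p$, and so everywhere, as in the previous
    step.
\end{itemize}
The last two steps give $\tau_{j+n+c-M}=\tau_j+n+2c$ for all $j$.
\end{proof}

\begin{rema}
Place $M\sim d(n+m)$ indivisible vehicles in cells chosen uniformly at random. By
Hoeffding's inequality, the maximum in~(\ref{even}) is at most $|M-d(n+m)|+m^{2/3}$
with probability tending to $1$. Our theorems apply to every sequence of
placements satisfying this bound. So, for the densities of Theorem~\ref{main}, the
flow tends to $\Phi(r,d)$ in probability. In the recession phase, it equals
$(n+c-M)/(n+2c)$ with probability tending to $1$.
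\end{rema}

%------------------------
\section{Conclusion}
%------------------------

For two long and evenly loaded circular roads with a priority junction, the
fundamental diagram is the function $\Phi$, away from its jumps. In the recession
phase it comes from stop-and-go waves. During each period, of about $n+m/2$ steps,
about $n+m/4-M$ vehicles enter each road. The diagram has a capacity drop,
although no loss of capacity is built into the rules of the model. We have not
treated the densities at which $\Phi$ jumps, uneven initial loads, or turning
proportions other than $1/2$.

\end{document}
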